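# The random generalized inverses computed by pseudoinverse-free block iterative algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block row sampling generally stalls on an inconsistent linear system, and block column sampling generally misses the minimum norm solution of a rank-deficient one. Both algorithms are linear in the right-hand side, so each run defines a random matrix. We ask how far this matrix is from the pseudoinverse. Its limit is a random generalized inverse. We prove that, with high probability, the spectral norm distance from this limit to the pseudoinverse is at most a stepsize scale times the logarithm of the rank, whatever the condition number. The same bound holds at every iteration, with the Landweber matrix in place of the pseudoinverse. The logarithm cannot be reduced below its square root, which is the correct order for small stepsizes. When rows and columns are sampled in the same update, the dependence on conditioning can return.

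## 1 Introduction

The randomized Kaczmarz (RK) algorithm [18] and the randomized coordinate descent (RCD) algorithm [13] solve
$$Ax=b,\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m,$$
using one row or one column at a time. Du and Sun [4] embedded them in two pseudoinverse-free families, the block row sampling iterative (BRSI) and block column sampling iterative (BCSI) algorithms:
$$x^k=x^{k-1}-\alpha A^\top S_kS_k^\top(Ax^{k-1}-b),\tag{1}$$
$$x^k=x^{k-1}-\alpha T_kT_k^\top A^\top(Ax^{k-1}-b).\tag{2}$$
The sampling matrices are independent copies of $S$ or $T$, where $\mathbb E[SS^\top]=I$ and $\mathbb E[TT^\top]=I$. In both cases the mean iterate is the Landweber iterate. For admissible stepsizes it tends to
$$x_\star^0=A^\dagger b+(I-A^\dagger A)x^0.$$

A single run need not do so. On an inconsistent system, row sampling reaches only a convergence horizon [15]. The usual bounds on the squared horizon, including [21] and [4, Theorem 6], contain the factor $\sigma_{\min}^{-2}(A)$; see also [5]. On a rank-deficient system, column sampling minimizes the residual [4, Theorem 7] but can miss $x_\star^0$ [14]. Extended algorithms [21, 4], tail averaging [5], and variance reduction [20] change the iteration to obtain convergence.

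In this paper, we keep the iteration and ask which matrix it computes. Both (1) and (2) have the form $x^k=x^0+G_k(b-Ax^0)$, where the random matrix $G_k$ has mean
$$L_k=\alpha\sum_{j=0}^{k-1}(I-\alpha A^\top A)^jA^\top\longrightarrow A^\dagger .$$
How large is $\|G_k-L_k\|$? A spectral norm bound covers all right-hand sides at once, including data or noise chosen after the samples are known.

The closest earlier results are the following. Tanabe [17] showed that the cyclic Kaczmarz algorithm defines a generalized inverse. Jin and Lu [9] compared stochastic gradient descent with the Landweber iteration for fixed data. Jain et al. [8] bounded its stationary covariance without $\sigma_{\min}(A)$, using a noise level that for RK is controlled by the largest normalized residual entry. Second moment bounds for one right-hand side are also implicit in the analysis of coordinate descent. None of these results gives a condition-free spectral norm estimate with logarithmic dependence on the dimension. General concentration inequalities for matrix products [7] involve the summed variances of the factors, which grow with $k$.

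Our proofs borrow time reversal from iterated random functions [3], the correspondence between rows and columns from [6], and the use of inverse-Hessian norms from analyses such as [2]. We show that $G_k-L_k$, read backward in time, is a matrix martingale of bounded mean oscillation, with a bound independent of $k$ and of the conditioning.

*Main theoretical results.* Let $r=\operatorname{rank}(A)$ and let $s$ be the stepsize scale defined in (3). For RK with unit rows, and for RCD with unit columns, $s=1$.

1. The BRSI matrix converges in distribution, and the BCSI matrix almost surely, to a random generalized inverse $G$ with mean $A^\dagger$ (Theorems 3 and 8).
2. For every $A$ and every $k$, with high probability,
$$\|G_k-L_k\|=O(s\log(2r)),\qquad \|G-A^\dagger\|=O(s\log(2r))$$
(Theorems 7 and 8). This covers every bounded sampling matrix and the whole stepsize range of [4]. For one fixed right-hand side, the mean square bound has no logarithm (Theorem 5).
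3. For small stepsizes, the bound on $\|G-A^\dagger\|$ improves to $O(s\sqrt{\log(m+n)})$ (Theorem 10). RK attains this order on suitable matrices at every relaxation parameter (Theorem 11).

*Organization of the paper.* Section 2 treats row sampling and then column sampling. Section 3 studies the logarithmic factor. Section 4 gives exactly solvable examples, and Section 5 concludes.

*Notation.* We assume $A\ne0$ and put
$$H=A^\top A,\qquad P=A^\dagger A,\qquad N=I-AA^\dagger.$$
The Euclidean and spectral norms are written $\|\cdot\|$. The Frobenius and Schatten norms are $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{S_p}$. The smallest nonzero singular value of $A$ is $\sigma_{\min}$. We use $\preceq$ for the semidefinite order and $\mathbb E_t$ for expectation given the first $t$ samples. The letter $c$ denotes absolute constants.

*Preliminary.* We use two published martingale inequalities. In both lemmas, $Y=\sum_{t=1}^kY_t$ is a sum of real matrix martingale differences with $\|Y_t\|\le a$.

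**Lemma 1.** *Suppose that the column space of $Y$ lies in a fixed subspace of dimension $d$ and that, for $0\le t<k$,*
$$\mathbb E_t\sum_{j>t}Y_jY_j^\top\preceq v^2I,\qquad \mathbb E_t\sum_{j>t}Y_j^\top Y_j\preceq v^2I.$$
*Then $\mathbb P\{\|Y\|>c(a+v)(u+\log d)\}\le e^{-u}$ for all $u\ge3$.*

*Proof.* The noncommutative John–Nirenberg theorem of Junge and Musat [10] contains the following statement. If $X_0=0,X_1,\dots,X_k$ is a symmetric matrix martingale and $\mathbb E_t(X_k-X_{t-1})^2\preceq\beta^2I$ for all $t\ge1$, then
$$\mathbb E\|X_kQ\|_{S_p}^p\le(cp\beta)^p\|Q\|_{S_p}^p$$
for every fixed matrix $Q$ and every $p>2$.

Apply this to $X_k=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}$ with $\beta^2=a^2+v^2$. Let $Q$ project onto the given subspace in the first block. We obtain $\mathbb E\|Y\|^p\le d(cp\beta)^p$. Markov's inequality with $p=u+\log d$ gives the claim. ∎

**Lemma 2** (matrix Freedman inequality [19]). *If $Y$ is $n\times m$, then for $y,v>0$,*
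$$\mathbb P\Big\{\|Y\|\ge y,\ \Big\|\sum_t\mathbb E_{t-1}Y_tY_t^\top\Big\|\le v^2,\ \Big\|\sum_t\mathbb E_{t-1}Y_t^\top Y_t\Big\|\le v^2\Big\}\le(m+n)\exp\Big(-\frac{y^2/2}{v^2+ay/3}\Big).$$

## 2 The matrices computed by the block sampling algorithms

### 2.1 Block row sampling

With suprema taken over the support of $S$, define
$$\lambda=\sup\|A^\top S\|^2,\qquad \nu=\sup\|S\|^2,\qquad \mu=\sup\|AA^\dagger S\|^2,\qquad\theta=\alpha\lambda.$$
Here $\lambda$ is the quantity $\lambda_{\max}^{\rm r}$ of [4]. Throughout we assume $\nu<\infty$ and $0<\theta<2$. Set
$$s^2=\frac{\alpha\nu}{2-\theta},\qquad h^2=\frac{\alpha\mu}{2-\theta},\qquad \eta=1-\alpha(2-\theta)\sigma_{\min}^2.\tag{3}$$
We have $\nu\ge1$, $\|A\|^2\le\lambda$, $h\le s$, and $0\le\eta<1$.

Write
$$W_t=S_tS_t^\top,\qquad M_t=A^\top W_tA,\qquad F_t=I-\alpha M_t,\qquad R_t=F_1F_2\cdots F_t,$$
with $R_0=I$. We drop the index for a generic sample. Since $M^2\preceq\lambda M$,
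$$I-F^2\succeq\alpha(2-\theta)M.\tag{4}$$
Thus $F_t$ and $R_t$ are contractions. They also commute with $P$.

On symmetric matrices $B=PBP$, define the order-preserving linear maps
$$\mathcal K(B)=\mathbb E[FBF],\qquad \Phi(B)=\alpha^2\,\mathbb E[(W-I)ABA^\top(W-I)].$$
By (4),
$$\mathcal K(P)\preceq P-\alpha(2-\theta)H\preceq\eta P.\tag{5}$$
Hence $\mathcal Q=\sum_{t\ge0}\mathcal K^t$ is well defined and order-preserving. Note that $\mathbb E[R_t^\top PR_t]=\mathcal K^t(P)$.

The BRSI matrix satisfies $G_0=0$ and $G_k=F_kG_{k-1}+\alpha A^\top W_k$. Reversing the order of the first $k$ samples turns it into
$$\widehat G_k=\alpha\sum_{t=1}^kR_{t-1}A^\top W_t.\tag{6}$$
So $G_k$ and $\widehat G_k$ have the same distribution.

**Theorem 3.** *The matrices $\widehat G_k$ converge almost surely and in the mean square sense to a matrix $G$ with*
$$GA=P,\qquad PG=G,\qquad G-A^\dagger=GN,\qquad \mathbb EG=A^\dagger.$$
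*In particular, $AGA=A$, $GAG=G$, and $GA$ is symmetric.*

*Proof.* By (5), $\mathbb E\|R_tP\|_{\rm F}^2\le r\eta^t$. The terms of (6) therefore have geometrically decreasing $L^2$ norms, which gives both kinds of convergence. The sum $\widehat G_kA$ telescopes to $I-R_k=P-R_kP$, which tends to $P$. Every term of (6) is fixed by left multiplication by $P$. Also $GAA^\dagger=PA^\dagger=A^\dagger$. Finally, $\mathbb E\widehat G_k=L_k\to A^\dagger$. ∎

The next lemma is the estimate that removes $\sigma_{\min}$.

**Lemma 4.** *Let $X=\dfrac1{2\alpha}H^\dagger+\dfrac{\mu}{2(2-\theta)}P$. Then*
$$\mathcal Q(P)\preceq X,\qquad \alpha^2\|S^\top AXA^\top S\|\le h^2,\qquad \Phi(X)\preceq h^2I.$$

*Proof.* We have $MH^\dagger M=A^\top S(S^\top AA^\dagger S)S^\top A\preceq\mu M$. Hence
$$H^\dagger-\mathcal K(H^\dagger)\succeq2\alpha P-\alpha^2\mu H.$$
Together with (5), this gives $X-\mathcal K(X)\succeq P$. Applying $\mathcal Q$ proves the first claim. Next,
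$$\alpha^2\|S^\top AXA^\top S\|\le\frac{\alpha\mu}2+\frac{\alpha\mu\theta}{2(2-\theta)}=h^2.$$
Therefore $\Phi(X)\preceq\alpha^2\mathbb E[WAXA^\top W]\preceq h^2\,\mathbb EW=h^2I$. ∎

Put $D_k=G_k-L_k$ and $D_\infty=G-A^\dagger$.

**Theorem 5.** *For $0\le k\le\infty$,*
$$\mathbb E[D_kD_k^\top]\preceq s^2I,\qquad \mathbb E[D_k^\top D_k]\preceq6h^2I.\tag{7}$$
*Moreover, the BRSI iterates satisfy*
$$\big(\mathbb E\|x^k-x_\star^0\|^2\big)^{1/2}\le\eta^{k/2}\|x^0-x_\star^0\|+h\|Nb\|.\tag{8}$$

*Proof.* By Theorem 3 it suffices to take finite $k\ge1$. Let $Z_j=I-AL_j=(I-\alpha AA^\top)^j$, so that $\|Z_j\|\le1$. Subtracting the recurrences for $G_k$ and $L_k$ gives
$$D_k=F_kD_{k-1}+\alpha A^\top(W_k-I)Z_{k-1}.$$
After time reversal,
$$\widehat G_k-L_k=\sum_{t=1}^kY_t,\qquad Y_t=\alpha R_{t-1}A^\top(W_t-I)Z_{k-t}.\tag{9}$$
The $Y_t$ are martingale differences. Using $\mathbb E(W-I)^2\preceq\nu I$ and (4), we find
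$$\mathbb E[Y_tY_t^\top]\preceq\alpha^2\nu\,\mathbb E[R_{t-1}HR_{t-1}^\top]\preceq s^2\,\mathbb E[R_{t-1}R_{t-1}^\top-R_tR_t^\top].$$
Summing proves the first inequality in (7).

For the second, put $\Phi_t=\Phi(\mathcal K^{t-1}(P))$. For every $b$,
$$\mathbb E\|D_kb\|^2=\sum_{t=1}^k\|\Phi_t^{1/2}Z_{k-t}b\|^2.\tag{10}$$
Lemma 4 gives $\sum_t\Phi_t\preceq h^2I$. By (5), the matrices $\Phi_t$ decrease with $t$. Hence $\Phi_t\preceq(h^2/t)I$.

Let $Z_t'=Z_{k-1}$ for odd $t$ and $Z_t'=Z_{k-2}$ for even $t$. With $j=k-t$, we have $Z_t'=Z_{j+d}$ for an even integer $d\in[0,t]$. The difference $Z_{k-t}-Z_t'$ vanishes if $d=0$. Otherwise,
$$\|Z_{k-t}-Z_t'\|\le\max_{0\le y\le1}y^j(1-y^d)\le\frac d{j+d}\le\frac tk.$$
Since $Z_t'$ takes at most two values, the triangle inequality in (10) yields
$$\big(\mathbb E\|D_kb\|^2\big)^{1/2}\le\sqrt2\,h\|b\|+h\|b\|\Big(\sum_{t=1}^k\frac t{k^2}\Big)^{1/2}\le(1+\sqrt2)h\|b\|.$$
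This proves (7), because $(1+\sqrt2)^2<6$.

Finally,
$$x^k-x_\star^0=F_k\cdots F_1(x^0-x_\star^0)+D_kNb.$$
The vector $x^0-x_\star^0$ lies in the range of $P$, so (5) bounds the first term. Since $Z_jN=N$, (10) gives
$$\mathbb E\|D_kNb\|^2\le b^\top N\Phi(X)Nb\le h^2\|Nb\|^2.\tag{11}$$
The triangle inequality proves (8). ∎

**Remark 6.** Since $\mu\le\lambda/\sigma_{\min}^2$, we have $X\preceq P/(\alpha(2-\theta)\sigma_{\min}^2)$. The middle quantity in (11) is thus at most $\alpha\gamma/((2-\theta)\sigma_{\min}^2)$, where $\gamma=\mathbb E\|A^\top WNb\|^2$. So it never exceeds the limiting horizon in [4, Theorem 6]. Unlike that horizon, it stays below $s^2\|Nb\|^2$ as $\sigma_{\min}\to0$.

Taking traces in (7) bounds the spectral norm only by $s\sqrt r$. Our main theorem replaces $\sqrt r$ by a logarithm.

**Theorem 7.** *For every $0\le k\le\infty$ and $u\ge3$,*
$$\mathbb P\{\|D_k\|>c\,s\,(u+\log r)\}\le e^{-u}.$$

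*Proof.* Let $k$ be finite and use (9). Since $\theta(2-\theta)\le1$,
$$\|Y_t\|\le2\alpha\sqrt{\lambda\nu}=2s\sqrt{\theta(2-\theta)}\le2s.$$
The tail of the martingale factors as
$$\sum_{j>t}Y_j=R_tD',$$
where $D'$ has the distribution of $D_{k-t}$ and is independent of the first $t$ samples. Since $\|R_t\|\le1$, (7) and the orthogonality of martingale differences give
$$\mathbb E_t\sum_{j>t}Y_jY_j^\top=R_t\,\mathbb E[D'D'^\top]R_t^\top\preceq s^2I,$$
$$\mathbb E_t\sum_{j>t}Y_j^\top Y_j=\mathbb E_t[D'^\top R_t^\top R_tD']\preceq6s^2I.$$
The column space of the sum (9) lies in the range of $P$. Lemma 1 with $d=r$ proves the claim. The case $k=\infty$ follows from Theorem 3 and Fatou's lemma. ∎

#### 2.1.1 The randomized Kaczmarz algorithm

Let $a_i^\top\ne0$ be the rows of $A$, and let $\tau_i=(AA^\dagger)_{ii}\le1$ be their leverage scores. Choose $S=(\|A\|_{\rm F}/\|a_i\|)e_i$ with probability $\|a_i\|^2/\|A\|_{\rm F}^2$, and let $\alpha=\omega/\|A\|_{\rm F}^2$. This is RK with relaxation parameter $\omega$. We have $\theta=\omega$ and
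$$s^2=\frac\omega{2-\omega}\max_i\frac1{\|a_i\|^2},\qquad h^2=\frac\omega{2-\omega}\max_i\frac{\tau_i}{\|a_i\|^2}.$$
For unit rows and $\omega=1$, the squared horizon is at most $\max_i\tau_i\,\|Nb\|^2$. With high probability $\|G-A^\dagger\|=O(\log(2r))$, however large $\|A^\dagger\|$ is.

#### 2.1.2 The block row uniform sampling algorithm

Let $S=\sqrt{m/\ell}\,I_{:,\mathcal I}$ for a uniformly random set $\mathcal I$ of $\ell$ rows, and take $\alpha=1/\lambda$. Then
$$s=\frac1{\max_{|\mathcal I|=\ell}\|A_{\mathcal I,:}\|}\le\frac{\sqrt{m/\ell}}{\|A\|}.$$
With probability at least $1-e^{-u}$,
$$\frac{\|G-A^\dagger\|}{\|A^\dagger\|}\le c\sqrt{\frac m\ell}\,\frac{\sigma_{\min}}{\|A\|}\,(u+\log r).$$
This bound on the relative error of the limit improves as the conditioning worsens. Conditioning still governs the number of iterations needed to approach the limit.

### 2.2 Block column sampling

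Let $\theta_{\rm c}=\alpha\sup\|AT\|^2\in(0,2)$, and assume that $s_{\rm c}^2=\alpha\sup\|T\|^2/(2-\theta_{\rm c})$ is finite. Write the BCSI iterates as $x^k=x^0+G_k^{\rm c}(b-Ax^0)$.

**Theorem 8.** *The matrices $G_k^{\rm c}$ converge almost surely to a matrix $G^{\rm c}$ with*
$$AG^{\rm c}=AA^\dagger,\qquad G^{\rm c}AA^\dagger=G^{\rm c},\qquad \mathbb EG^{\rm c}=A^\dagger.$$
*The bound of Theorem 7 holds for $G_k^{\rm c}-L_k$ and $G^{\rm c}-A^\dagger$, with $s_{\rm c}$ in place of $s$. The iterates converge almost surely to a least squares solution $x^\infty$, and*
$$\mathbb E\|x^\infty-x_\star^0\|^2\le s_{\rm c}^2\|A(x^0-x_\star^0)\|^2.$$
*For $u\ge3$, with probability at least $1-e^{-u}$, simultaneously for all $b$ and $x^0$,*
$$\|x^\infty-x_\star^0\|\le c\,s_{\rm c}(u+\log r)\,\|A(x^0-x_\star^0)\|.$$

*Proof.* Step $t$ multiplies the residual by $F_t^{\rm c}=I-\alpha AT_tT_t^\top A^\top$. Adding the updates gives
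$$(G_k^{\rm c})^\top=\alpha\sum_{t=1}^kF_1^{\rm c}\cdots F_{t-1}^{\rm c}AT_tT_t^\top.$$
This is (6) for the matrix $A^\top$ and the sampling matrix $T$. Apply Theorems 3, 5, and 7 to that pair and transpose. For the last two claims, use
$$x^\infty-x_\star^0=(G^{\rm c}-A^\dagger)(b-Ax^0)=(G^{\rm c}-A^\dagger)A(x_\star^0-x^0).\qquad∎$$

**Remark 9.** The horizon of row sampling for $A$ and the null space drift of column sampling for $A^\top$ are described by the same random matrix. For a single matrix $A$, the two limits satisfy $GAG^{\rm c}=A^\dagger$ almost surely. This instance of Urquhart's formula [1] explains why extended algorithms, which combine both samplings, can be exact.

## 3 The logarithmic factor

We state the results for row sampling. The column versions follow by transposition.

**Theorem 10.** *Assume $\theta\le1$. For $u\ge3$ and $\Lambda=u+\log(m+n)$,*
$$\mathbb P\big\{\|G-A^\dagger\|>c\,s\,(\sqrt\Lambda+\theta^{1/4}\Lambda)\big\}\le3e^{-u}.$$
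*In particular, the threshold is $O(s\sqrt\Lambda)$ when $\theta\le\Lambda^{-2}$.*

*Proof.* By Theorem 3 it suffices to prove the bound, for each finite $k$, for
$$\widehat G_kN=\sum_{t=1}^kY_t,\qquad Y_t=\alpha R_{t-1}A^\top(W_t-I)N.$$
Since $A^\top N=0$, we have $\|Y_t\|\le\alpha\sqrt{\lambda\nu}\le\sqrt{2\theta}\,s$. We show that both predictable variations in Lemma 2 are concentrated.

*The first variation.* It is at most $2s^2\sum_t\alpha R_{t-1}HR_{t-1}^\top$. By (4),
$$\sum_t\alpha R_{t-1}HR_{t-1}^\top\preceq I+\sum_tU_t,\qquad U_t=\alpha R_{t-1}(H-M_t)R_{t-1}^\top.$$
The $U_t$ are martingale differences with $\|U_t\|\le\theta$ and $\mathbb E_{t-1}U_t^2\preceq\theta\alpha R_{t-1}HR_{t-1}^\top$. Using (4) again gives $\mathbb E_t\sum_{j>t}U_j^2\preceq\theta I$. By Lemma 1, the first variation has norm at most $cs^2(1+\sqrt\theta\Lambda)$, except with probability $e^{-u}$.

*The second variation.* It equals $N\sum_{t<k}\Phi(B_t)N$, where $B_t=R_t^\top PR_t$. Note that $0\preceq B_t\preceq P$ and $B_t=F_tB_{t-1}F_t$. Let $\Psi=\Phi\circ\mathcal Q$. Then $\Psi(P)\preceq h^2I$ and $\Psi=\Phi+\Psi\circ\mathcal K$. Telescoping gives
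$$\sum_{t<k}\Phi(B_t)=\Psi(P)-\Psi(B_k)+\sum_{t=1}^kV_t,\qquad V_t=\Psi\big(B_t-\mathcal K(B_{t-1})\big).\tag{12}$$
The $V_t$ are martingale differences. Put
$$J_t=B_t-B_{t-1}=-\alpha(F_tB_{t-1}M_t+M_tB_{t-1}).$$
Since $\|J_t\|\le2\theta$, we have $\|V_t\|\le4\theta h^2$. Kadison's inequality [11] for the completely positive map $\Psi$ states that $\Psi(B)^2\preceq\|\Psi(P)\|\,\Psi(B^2)$ for symmetric $B=PBP$. Therefore
$$\mathbb E_{t-1}V_t^2\preceq h^2\,\Psi(\mathbb E_{t-1}J_t^2).\tag{13}$$

By (4), $\alpha^2M_t^2\preceq\theta(I-F_t^2)$. Since also $B_{t-1}^2\preceq B_{t-1}$,
$$
\begin{aligned}
J_t^2&\preceq2\alpha^2F_tB_{t-1}M_t^2B_{t-1}F_t+2\alpha^2M_tB_{t-1}^2M_t\\
&\preceq2\theta\big(F_tB_{t-1}^2F_t-B_t^2\big)+2\alpha^2M_tB_{t-1}M_t .
\end{aligned}\tag{14}
$$
We sum the two terms separately. Because $\mathcal Q\circ\mathcal K=\mathcal Q-\mathrm{id}$, the first telescopes:
$$\mathcal Q\Big(\mathbb E_t\sum_{j>t}\big(F_jB_{j-1}^2F_j-B_j^2\big)\Big)\preceq\mathcal Q(B_t^2)\preceq\mathcal Q(P).$$
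For the second, $\mathbb E_t\sum_{j>t}B_{j-1}\preceq\mathcal Q(P)\preceq X$, so Lemma 4 gives
$$\alpha^2\,\mathbb E_t\sum_{j>t}M_jB_{j-1}M_j\preceq\alpha^2\mathbb E[MXM]\preceq h^2H.$$
By (5), $\mathcal Q(H)\preceq P/\alpha$. Also $\Phi(P)\preceq\alpha^2\lambda I$, so $\Psi(H)\preceq\theta I$. Combining these estimates with (13) and (14) yields
$$\mathbb E_t\sum_{j>t}V_j^2\preceq4\theta h^4I.$$
By Lemma 1 and (12), the second variation has norm at most $ch^2(1+\sqrt\theta\Lambda)$, except with probability $e^{-u}$.

Now apply Lemma 2 with $v^2=cs^2(1+\sqrt\theta\Lambda)$ and $a=\sqrt{2\theta}\,s$. Except with total probability $3e^{-u}$,
$$\|\widehat G_kN\|\le c(v\sqrt\Lambda+a\Lambda)\le cs(\sqrt\Lambda+\theta^{1/4}\Lambda).\qquad∎$$

The second moments in (7) have dimension-free bounds. The spectral norm does not.

**Theorem 11.** *There is an absolute constant $d_0$ with the following property. For every $\omega\in(0,2)$ and every $d\ge d_0$, some matrix $A\in\mathbb R^{4d\times2d}$ with unit rows satisfies*
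$$\mathbb P\Big\{\|G-A^\dagger\|\ge\frac s2\sqrt{\log d}\Big\}\ge0.9$$
*for RK with relaxation parameter $\omega$.*

*Proof.* Let $a_\pm=(\cos\phi,\pm\sin\phi)^\top$ for a small $\phi>0$. Let $A_0$ have rows $a_+^\top,a_+^\top,a_-^\top,a_-^\top$, and let $A=I_d\otimes A_0$. Then $s^2=\omega/(2-\omega)$. The samples falling in different blocks form independent sequences. By (6), $G$ is block diagonal with independent, identically distributed blocks. Denote one of them by $G_{(1)}$.

The vector $z=(1,-1,1,-1)^\top$ satisfies $A_0^\dagger z=0$ and $\|z\|=2$. A sample in the block consists of a direction $a_t\in\{a_+,a_-\}$ and an independent uniform sign $\varepsilon_t$, the corresponding entry of $z$. Define
$$y_0=e_2,\qquad y_t=(I-\omega a_ta_t^\top)y_{t-1},\qquad\beta_t=\omega a_t^\top y_{t-1}.$$
Then
$$e_2^\top(G_{(1)}-A_0^\dagger)z=\sum_{t\ge1}\varepsilon_t\beta_t.\tag{15}$$
We have $\beta_t^2=s^2(\|y_{t-1}\|^2-\|y_t\|^2)$ and $y_t\to0$ almost surely. Hence $\sum_t\beta_t^2=s^2$. The first coordinate of $y_t$ starts at zero and obeys
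$$|(y_t)_1|\le|1-\omega\cos^2\phi|\,|(y_{t-1})_1|+\omega\sin\phi.$$
Thus $\sup_t|\beta_t|=O(\phi)$ as $\phi\to0$, with a constant depending only on $\omega$.

Condition on the directions and apply the Berry–Esseen theorem. As $\phi\to0$, the sum (15) converges in distribution to a centered normal variable with variance $s^2$. The largest absolute value of $d$ independent standard normal variables exceeds $\sqrt{\log d}$ with probability at least $0.95$ once $d\ge d_0$. A sufficiently small $\phi$ therefore gives the claim. ∎

## 4 Examples

The following examples are computed exactly.

*The horizon constant is attained.* Suppose that $\tau_i/\|a_i\|^2$ does not depend on $i$. For RK we then have $MH^\dagger M=\mu M$ and $M^2=\lambda M$. The proof of Lemma 4 gives $\mathcal Q(P)=X$ and $\alpha^2S^\top AXA^\top S=h^2$. Consequently,
$$\lim_{k\to\infty}\mathbb E\|x^k-x_\star^0\|^2=h^2\|Nb\|^2\quad\text{for every }b.$$
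One such matrix is $A=U\operatorname{diag}(\sigma_1,\dots,\sigma_n)$, where $U$ consists of $n<m$ columns of a normalized Hadamard matrix and the $\sigma_i>0$ are arbitrary. For $\omega=1$ it has $h^2=n/\sum_i\sigma_i^2$. The exact horizon is governed by the mean squared singular value, whereas the classical bound uses the smallest.

*Sampling both sides restores the dependence on conditioning.* The doubly stochastic framework of [4] includes the doubly stochastic Gauss–Seidel (DSGS) algorithm [16]. It draws $(i,j)$ with probability $A_{ij}^2/\|A\|_{\rm F}^2$ and sets
$$x^k=x^{k-1}-\frac{\omega}{A_{ij}}(a_i^\top x^{k-1}-b_i)e_j .$$
Assume that $A$ has full column rank and no zero entries, and that $0<n\omega<2$. Let $\alpha=\omega/\|A\|_{\rm F}^2$. Summing over $(i,j)$ shows that the second moment $\Sigma_k$ of $x^k-A^\dagger b$ obeys
$$\Sigma_k=\Sigma_{k-1}-\alpha(H\Sigma_{k-1}+\Sigma_{k-1}H)+\alpha\omega\big(\operatorname{tr}(H\Sigma_{k-1})+\|Nb\|^2\big)I.$$
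The linear part is the second moment map of the consistent iteration. It preserves positive semidefinite matrices and multiplies their traces by at most $1-\alpha(2-n\omega)\sigma_{\min}^2$. Hence $\Sigma_k$ converges to the fixed point
$$\Sigma_\infty=\frac{\omega\|Nb\|^2}{2-n\omega}H^{-1}.$$
For the Hadamard example, the squared horizons divided by $\|Nb\|^2$ compare as follows.

| Quantity | Value |
|---|---|
| RK with $\omega=1$, exact | $\big(\frac1n\sum_i\sigma_i^2\big)^{-1}$ |
| DSGS with $\omega=1/n$, exact | $\frac1n\sum_i\sigma_i^{-2}$ |
| RK with $\omega=1$, bound of [21] | $\max_i\sigma_i^{-2}$ |

If $n\ge2$ and one singular value tends to zero, only the first quantity stays bounded.

*A cyclic order can fail.* Take $A_0$ from Theorem 11 and $b=(1,-1,-1,1)^\top$, so that $A_0^\dagger b=0$. In the cyclic Kaczmarz algorithm [12], the second projection along each direction overrides the first. The sweep endpoints therefore converge to the solution of $a_+^\top x=-1$, $a_-^\top x=1$. This point has norm $1/\sin\phi$, which is unbounded as $\phi\to0$. Under independent sampling, (8) bounds the root mean square error from $x^0=0$ by $\|b\|=2$ for every $\phi$.

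## 5 Concluding remarks

Block row sampling and block column sampling each compute a random generalized inverse whose mean is $A^\dagger$. Its distance from $A^\dagger$ is bounded by the stepsize scale and a logarithm of the rank, with no dependence on the condition number. The same holds for the distance from the Landweber matrix at each fixed iteration.

For small stepsizes, Theorems 10 and 11 determine the worst-case order of $\|G-A^\dagger\|$. For $\theta$ of order one, we have shown only that the worst case lies between $s\sqrt{\log r}$ and $s\log r$, up to constants. We have not closed this gap.
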